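# Locating the Spurious Maxima of Poisson-Binomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask where the exact population likelihood of Poisson-Binomial logistic regression can have local maxima that are not global. A precinct with one parameter per voter has none. When voters share parameters in groups, every spurious maximum puts two groups in the wrong order, and the precinct avoids such maxima for all true parameters exactly when the groups have equal sizes. With two groups the ordering result holds for any collection of precincts, and population EM started at zero converges to the truth whenever the group shares vary. With two or more arbitrary covariates, a precinct needs a mirror symmetry to avoid spurious maxima for all true parameters. Our main tool bounds the turning points of the ratio of two Poisson-Binomial mass functions.

## 1. Introduction

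Ballots are secret, so models of individual vote choice are often fitted to precinct totals. The likelihood of these totals is not concave. An analyst whose optimizer has stopped therefore needs to know whether it could have stopped in the wrong place, and what such a mistake would look like.

For two groups of voters the likelihood is a convolution of binomials, studied by Plackett [15] and Wakefield [18]. With individual covariates it is Poisson-Binomial, and can be fitted by EM [17] or through a Normal approximation [6, 16]. Fishman and Rosenman [6] study the geometry of the approximation. They find that a single precinct usually has many *global* optima, relate uniqueness to a symmetry of the covariates, and report that optimization from zero works well in practice. For the exact likelihood, [6, 16] give identifiability conditions and concavity near the truth. This leaves open whether a precinct has *non-global* local maxima, and where they can lie.

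We answer this question for the exact population likelihood. The Poisson-Binomial family itself has no spurious maxima. They appear when parameters are shared unevenly among voters, and in the two basic grouped settings they must reverse the order of two groups. Our positive results hold for every precinct size and every signal strength. To our knowledge they are new even for a convolution of two binomials.

Section 3 states the results. App. A gives their consequences for fitting and a fuller account of related work. All proofs are in App. B.

## 2. The Population Likelihood

Precinct $i\in[n]$ has $m_i$ voters. Voter $j$ has covariates $\boldsymbol x_{ij}\in\mathbb R^d$ and casts an independent vote $V_{ij}\sim\mathrm{Bern}(\sigma(\boldsymbol x_{ij}^\top\beta))$, where $\sigma(z)=1/(1+e^{-z})$. Only $Y_i=\sum_jV_{ij}$ is observed. We write $P_{i,\beta}$ for its mass function.

**Assumption 1** ***(Realizability)*** *The totals follow this model for some $\beta^*\in\mathbb R^d$.*

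As in [6], we hold the covariates fixed and average over the totals:

$$L(\beta)=\sum_{i=1}^n\mathbb E_{\beta^*}\log P_{i,\beta}(Y_i)=L(\beta^*)-\sum_{i=1}^n\mathrm{KL}(P_{i,\beta^*}\,\|\,P_{i,\beta}).\tag{1}$$

A local maximum is *spurious* if its value is below $L(\beta^*)$. A design is *benign* if it has no spurious maximum for any $\beta^*$.

A design is *grouped* if every $\boldsymbol x_{ij}$ is a basis vector $\mathbf e_g$ and each group $g\in[d]$ occurs in some precinct. Group $g$ then has support $p_g=\sigma(\beta_g)$. The *composition* of a precinct is its vector of group sizes. One precinct with composition $(1,\dots,1)$ is the unrestricted Poisson-Binomial family. We call $\beta$ *concordant* if it reverses no pair of groups:

$$(\beta_g-\beta_{g'})(\beta^*_g-\beta^*_{g'})\ge0\quad\text{for all }g,g'.$$

In particular $\beta=0$ is always concordant.

## 3. Geometry via a Turning-Point Theorem

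The gradient of $L$ is determined by the ratio of the true mass function to the fitted one. We first control the shape of this ratio. Write $\Delta a(k)=a(k+1)-a(k)$.

**Theorem 1** ***(Turning Points)*** *Let $P$ and $P^*$ be Poisson-Binomial with parameters $p_1\ge\dots\ge p_m$ and $p_1^*\ge\dots\ge p_m^*$ in $(0,1)$, where $p\ne p^*$. Suppose the nonzero entries of $p^*-p$ form $s+1$ runs, with alternating signs $\omega_0,\dots,\omega_s$. Then $\rho=P^*/P$ is not constant, and there are no $k_0<\dots<k_s$ with*

$$\omega_b\,\Delta\rho(k_b)<0\qquad\text{for all }b=0,\dots,s.$$

*In particular $\Delta\rho$ changes sign at most $s$ times.*

At a concordant critical point with no direction of positive curvature, we show that $\Delta\rho$ would have to vanish or contain the forbidden pattern. This leads to our main result.

**Theorem 2** ***(Common Composition)*** *Consider a grouped design whose precincts all have composition $(a_1,\dots,a_d)$.*

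*(i) If $\beta\ne\beta^*$ is a concordant critical point, then there are groups $g\ne g'$ with $\beta_g=\beta_{g'}$ and*

$$v^\top\nabla^2L(\beta)\,v>0,\qquad v=\mathbf e_g/a_g-\mathbf e_{g'}/a_{g'}.$$

*Hence every spurious maximum reverses two groups.*

*(ii) The design is benign if and only if $a_1=\dots=a_d$.*

Taking $a_g=1$, every local maximum over the Poisson-Binomial family is a permutation of the truth. Every other critical point can be escaped by separating two tied voters. In particular, the surfaces of optima that [6] finds for the Normal approximation are not surfaces of local maxima for the exact likelihood when the groups are equal, however large the precinct.

When compositions differ, precincts may disagree about which direction is uphill. With two groups, the classical case of ecological inference, one direction works for all of them.

**Theorem 3** ***(Two Groups)*** *Consider a grouped design with $d=2$ and arbitrary compositions. If $\beta\ne\beta^*$ is concordant, then $L$ increases strictly along the line segment from $(p_1,p_2)$ to $(p_1^*,p_2^*)$. If also $\beta_1\ne\beta_2$, the derivative at the start of the segment is positive.*

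The two theorems have no common extension to all grouped designs.

**Lemma 4** *For two precincts with compositions $(2,3,1)$ and $(3,5,2)$, there is a $\beta^*$ with a concordant spurious maximum.*

For general covariates, symmetry is unavoidable. The next result is a counterpart, for local maxima of the exact likelihood, of the symmetry condition in [6, Lemma 2].

**Theorem 5** ***(Mirror Symmetry)*** *Consider one precinct whose covariates span $\mathbb R^d$, with $d\ge2$.*

*(i) If the design is benign, then the multiset of covariates is invariant under a linear reflection, that is, a matrix $A$ with $A^2=I$ and $\operatorname{rank}(A-I)=1$.*

*(ii) If $\boldsymbol x_j=(1,x_j)$, then every spurious maximum has a slope strictly opposite in sign to the true slope. The design is benign if and only if the multiset $\{x_j\}$ is symmetric about its mean.*

Finally we turn to optimization. For a grouped design, one step of population EM replaces $p_g$ by the average of $\mathbb E_{\beta^*}[\Pr_\beta(V_{ij}=1\mid Y_i)]$ over the voters in group $g$.

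**Theorem 6** ***(Convergence of EM)***

*(i) With a common composition, population EM converges to $\beta^*$ from every concordant start with distinct coordinates. If the groups have equal sizes, it converges to a permutation of $\beta^*$ from every start with distinct coordinates.*

*(ii) With two groups whose shares are not the same in all precincts, population EM converges to $\beta^*$ from every concordant start, including $\beta=0$.*

## 4. Conclusion

We have shown that summing independent votes does not by itself create spurious maxima. For a common composition, and for two groups in arbitrary precincts, a local maximum with the correct ordering is the truth. We have also shown that unequal groups, asymmetric covariates, or three groups in two precincts can produce spurious maxima. These results concern the exact, correctly specified population likelihood. We do not prove finite-sample guarantees or the corresponding statements for the Normal approximation.

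## Appendix A. Application

### A.1. Choosing starting values

At the population level, Theorem 6 gives an explicit list of starting values that is guaranteed to reach the global maximum.

- With two groups and varying shares, one run from zero suffices.
- With a common composition, one run suffices if the groups are equal in size or their ordering is known.
- With any common composition, it suffices to run once from each of the $d!$ strict orderings and keep the best fit.

The conditional probabilities that EM needs can be computed exactly in polynomial time by standard recursions [4].

### A.2. Comparison Against Earlier Results

When $P$ is binomial, Theorem 1 follows from Newton's inequalities, which make $\rho$ log-concave, and from likelihood ratio ordering. Ratios against a Poisson law are studied in [5]. The closest result we know for two heterogeneous convolutions is Yu's [20, Theorem 1]: under one sign change in the sorted weights, two weighted sums of gamma variables with shape at least one have distribution functions that cross at most once. Theorem 1 treats Bernoulli sums, allows any number of sign changes, and controls the likelihood ratio itself.

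Kohn et al. [11] study losses on products of polynomials. They show that non-global critical points have repeated roots, and that non-global local minima can occur for the square loss. Their first observation explains why ties matter in the unrestricted family. Theorem 2 supplies the further step of proving that every such tied critical point has an escape direction.

Splitting tied parameters is also the escape mechanism for Gaussian mixtures with free weights [8]. Our model is a convolution and has no weights to vary. Wrong-sign fixed points caused by unequal known mixture weights appear in [19].

The two-voter identities below go back to Hoeffding [9]. Our use of ordered parameters was suggested by work on power sums in an ordered chamber [2, 12]. Our counterexamples use the principle that weak-signal likelihoods match moments in sequence, as in [10].

## Appendix B. Methods

### B.1. Gradients and Hessians

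Fix one precinct and regard its term $L=\sum_kP^*(k)\log P(k)$ as a function of the voter probabilities $p_1,\dots,p_m$. Put $q_j=1-p_j$ and $\rho=P^*/P$. Unmarked expectations are under $p$, and $Y_{-J}$ is the total without the voters in $J$. Define

$$f_j=\frac{\partial L}{\partial p_j}=\mathbb E\,\Delta\rho(Y_{-j}),\qquad c_{jj'}=\mathbb E\,\Delta^2\rho(Y_{-jj'}).$$

Conditioning on $V_j$ and then summing over $j$ gives

$$\mathbb E[\rho(Y)V_j]=p_j+p_jq_jf_j,\qquad \sum_jp_jq_jf_j=\sum_j(p_j^*-p_j).\tag{2}$$

For a pair $j\ne j'$ let $H_l=\mathbb E\rho(Y_{-jj'}+l)$ for $l=0,1,2$. Since $\mathbb E\rho(Y)=1$,

$$H_{V_j+V_{j'}}=1+f_j(V_j-p_j)+f_{j'}(V_{j'}-p_{j'})+c_{jj'}(V_j-p_j)(V_{j'}-p_{j'}).\tag{3}$$

Equating the two expressions for $H_1$, and taking the determinant of this $2\times2$ array, we obtain

$$f_{j'}-f_j=(p_j-p_{j'})c_{jj'},\qquad H_0H_2-H_1^2=c_{jj'}-f_jf_{j'}.\tag{4}$$

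Now let $u$ sum to zero and be supported on voters who share one probability. All pairs of these voters have the same value $c$ of $c_{jj'}$. Along $p+tu$ the first derivative of $P$ vanishes at $t=0$, and $P$ is multi-affine in $p$. Therefore

$$\frac{d^2L}{dt^2}\Big|_{t=0}=c\sum_{j\ne j'}u_ju_{j'}=-c\|u\|^2.\tag{5}$$

At a critical point, passing to logit coordinates multiplies (5) by a positive number.

### B.2. Total Positivity and Turning Points

Let $\pi_j(k)=\Pr(V_j=1\mid Y=k)$ and $W_j(k)=\Delta\pi_j(k)$ for $0\le k<m$. If $z_j$ is the logit of $p_j$, then $\partial_{z_j}\log P(k)=\pi_j(k)-p_j$. Hence

$$\frac{\partial}{\partial z_j}\log\frac{P(k+1)}{P(k)}=W_j(k),\qquad\sum_jW_j(k)=1.\tag{6}$$

We use two classical results.

- **Fekete's criterion** [14, Ch. 2]. If all minors of a matrix on consecutive rows and consecutive columns are positive, then all its minors are positive.
- **The Gale–Nikaido inequality** [7, Theorem 3]. Let $F$ be a differentiable map from a closed box in $\mathbb R^r$ to $\mathbb R^r$, whose Jacobian has positive principal minors everywhere. If $x\ge y$ and $F(x)\le F(y)$ coordinatewise, then $x=y$.

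**Lemma 7** *Suppose $p_1\ge\dots\ge p_m$. Every minor of $(W_j(k))_{j,k}$ is nonnegative, and it is positive if its rows have distinct probabilities.*

**Proof** Tied voters have equal rows. By Fekete's criterion, applied with one row per distinct probability, it suffices to consider $r$ voters with odds $w_1>\dots>w_r$ and the columns $k,\dots,k+r-1$, where $0\le k\le m-r$.

By differencing columns, this minor equals the determinant of order $r+1$ whose first row is all ones and whose other rows are $(\pi_j(k+l))_{l=0}^r$. Let $\Gamma(t)=\sum_l\gamma_lt^l$ be the product of $1+wt$ over the odds $w$ of the other $m-r$ voters. Put

$$N_0(t)=\prod_{j=1}^r(1+w_jt),\qquad N_j(t)=\frac{w_jt}{1+w_jt}N_0(t).$$

Then $\pi_j(k)=[t^k]\Gamma N_j\,/\,[t^k]\Gamma N_0$. After we multiply each column by its positive denominator, the matrix factors as

$$\big([t^\nu]N_j\big)_{j,\nu=0}^r\;\big(\gamma_{k+l-\nu}\big)_{\nu,l=0}^r.$$

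Only $N_0$ has a constant term. Writing $e_\nu$ for the elementary symmetric polynomials, the first factor therefore has determinant

$$\Big(\prod_jw_j\Big)\det\big(e_{\nu-1}(w_{-j})\big)_{j,\nu=1}^r=\Big(\prod_jw_j\Big)\prod_{j<j'}(w_j-w_{j'})>0,$$

where $w_{-j}$ omits $w_j$ from $w_1,\dots,w_r$. By the dual Jacobi–Trudi identity [13, I.3], the second determinant is the Schur polynomial of the rectangle with $k$ rows of length $r+1$, evaluated at the other odds. There are $m-r\ge k$ of these odds and they are positive, so this determinant is positive too. ∎

**Proof of Theorem 1** If $\rho$ were constant, the generating functions of $P$ and $P^*$ would coincide. Their roots would then give $p=p^*$.

Let $\delta=z^*-z$ be the difference of the logit vectors. Split $[m]$ into consecutive blocks $B_0,\dots,B_s$ with $\omega_b\delta_j\ge0$ on $B_b$. We move the blocks independently: for $\tau\in[0,1]^{s+1}$ set

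$$z_j(\tau)=z_j+\tau_b\delta_j\qquad(j\in B_b).$$

This vector stays sorted. Within a block it is a convex combination of sorted vectors. At a boundary $j\in B_b$, $j+1\in B_{b+1}$, we have

$$z_j(\tau)\ge z_j\ge z_{j+1}\ge z_{j+1}(\tau)\ \text{ if }\omega_b=1,\qquad z_j(\tau)\ge z_j^*\ge z^*_{j+1}\ge z_{j+1}(\tau)\ \text{ if }\omega_b=-1.$$

Suppose forbidden indices $k_0<\dots<k_s$ exist. Define

$$F_l(\tau)=\omega_l\log\frac{P_{z(\tau)}(k_l+1)}{P_{z(\tau)}(k_l)}+\eta\tau_l.$$

For small $\eta>0$ we have $F(\mathbf 1)<F(\mathbf 0)$ in every coordinate. By (6),

$$\frac{\partial F_l}{\partial\tau_b}=\omega_l\omega_bK_{bl}+\eta\mathbb 1\{l=b\},\qquad K_{bl}=\sum_{j\in B_b}|\delta_j|W_j(k_l).$$

Lemma 7 and multilinearity show that all minors of $K$ are nonnegative. Conjugation by $\operatorname{diag}(\omega)$ preserves principal minors, and adding $\eta I$ makes them positive. This contradicts the Gale–Nikaido inequality.

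Finally, a sequence with more than $s$ sign changes contains both alternating patterns of length $s+1$. ∎

In the setting of Theorem 1, call a finite sequence $a$ *contrary* if $\omega_ba(k_b)<0$ for all $b$, for some $k_0<\dots<k_s$. The theorem survives averaging over voters.

**Lemma 8** *For any set $J$ of $s+1$ voters, the sequence $D_l=\mathbb E\,\Delta\rho(Y_{-J}+l)$, $0\le l\le s$, is neither zero nor contrary.*

**Proof** We obtain $D$ from $\Delta\rho$ by applying $(T_ja)(k)=q_ja(k)+p_ja(k+1)$ once for each $j\notin J$. Each input has length at least $s+2$. Suppose an input $a$ is neither zero nor contrary.

If $T_ja=0$, then $a$ alternates strictly, and its length makes it contrary. If $T_ja$ is contrary at $k_0<\dots<k_s$, choose $k_b'\in\{k_b,k_b+1\}$ with $\omega_ba(k_b')<0$. These indices are nondecreasing, and neighbors differ because their signs differ. So again $a$ is contrary. Both cases are excluded, and the lemma follows by induction from Theorem 1. ∎

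### B.3. Landscape Results

#### B.3.1. COMMON COMPOSITION

**Proof of Theorem 2(i)** It suffices to treat one precinct. By concordance we can list the voters so that $p$ and $p^*$ are both nonincreasing. Voters in one group have the same $f_j$, so criticality gives $f_j=0$ for every voter. Suppose the conclusion fails. By (5), $c_{jj'}\ge0$ whenever $j$ and $j'$ are tied and belong to different groups.

Choose one voter from each run of nonzero entries of $p^*-p$. Call this set $J$ and relabel its members $0,\dots,s$, so that $\omega_b(p_b^*-p_b)>0$. Let $\mathcal T=\{b<s:p_b=p_{b+1}\}$.

For $b\in\mathcal T$, the inequality $p_b^*\ge p_{b+1}^*$ forces $\omega_b=1$. Thus no three members of $J$ are tied. Also $p_b^*\ne p_{b+1}^*$, so these two voters belong to different groups and $c_{b,b+1}\ge0$.

Take $D$ from Lemma 8, and define a linear functional on polynomials of degree at most $s$ by $\Lambda(t^l)=D_l$. Put

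$$\lambda_b(t)=1+p_b(t-1),\qquad G=\prod_{b=0}^s\lambda_b,\qquad G_b=G/\lambda_b^2\quad(b\in\mathcal T).$$

By definition, $\Lambda(G/\lambda_b)=f_b=0$ and $\Lambda((t-1)G_b)=c_{b,b+1}$. Since $G/\lambda_b=G_b+p_b(t-1)G_b$, we get $\Lambda(G_b)=-p_bc_{b,b+1}$.

Let $t_b=-q_b/p_b<0$ be the root of $\lambda_b$. For $l\le s$, partial fractions for $t^l/G$ give constants $\alpha_{lb}$ with

$$t^l=\sum_b\alpha_{lb}\frac G{\lambda_b}+\sum_{b\in\mathcal T}\frac{t_b^l}{G_b(t_b)}G_b.$$

Now $\lambda_{b'}(t_b)=(p_b-p_{b'})/p_b$. For $b\in\mathcal T$, exactly $b$ factors of $G_b(t_b)$ are therefore negative, and its sign is $(-1)^b$. This equals $\omega_0$ because $\omega_b=1$. Applying $\Lambda$ and using $\omega_l=\omega_0(-1)^l$, we find

$$\omega_lD_l=-\sum_{b\in\mathcal T}\frac{p_b\,c_{b,b+1}\,|t_b|^l}{|G_b(t_b)|}\qquad(0\le l\le s).$$

The right side is either zero for every $l$ or negative for every $l$. Both alternatives contradict Lemma 8. ∎

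#### B.3.2. TWO GROUPS

**Proof of Theorem 3** Label the groups so that $p_1\ge p_2$ and $p_1^*\ge p_2^*$, and now write $\delta_g=p_g^*-p_g$. In a precinct of composition $(a,b)$, the derivative towards $p^*$ is

$$\dot L=a\delta_1f_1+b\delta_2f_2,$$

where $f_g$ is the value of $f_j$ in group $g$. It is zero if $\delta$ vanishes on all voters present.

If the nonzero $\delta_g$ present have one sign, Lemma 8 with $s=0$ shows that every $f_j$ has that sign strictly. Then $\dot L>0$.

It remains to treat $a,b\ge1$ and $\delta_1\delta_2<0$. We show that $\dot L>0$ when $p_1>p_2$. Exchanging both the candidates and the group labels preserves these hypotheses and reverses the sign of $M=a\delta_1+b\delta_2$. So, using (2), we may assume

$$M=ap_1q_1f_1+bp_2q_2f_2\ge0.\tag{7}$$

Apply Lemma 8 with $s=1$ and one voter from each group. We have $f_1=q_2D_0+p_2D_1$ and $f_2=q_1D_0+p_1D_1$. Since $p_1\ne p_2$, it follows that $(f_1,f_2)\ne(0,0)$.

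Next we find the shape of $\log\rho$. The function $\pi_1$ depends on $\beta$ only through $\xi=\beta_1-\beta_2$. For $\xi>0$, Lemma 7 shows that $W_2(k)/W_1(k)$ increases in $k$. As $aW_1+bW_2=1$, the sequence $W_1$ decreases, so $\pi_1(k;\xi)$ is concave in $k$. Moreover

$$P(k)\propto e^{k\beta_2}\sum_l\binom al\binom b{k-l}e^{\xi l},$$

and hence

$$\log\rho(k)=(\text{an affine function of }k)+a\int_\xi^{\xi^*}\pi_1(k;t)\,dt.$$

*Case $\delta_1>0>\delta_2$.* Here $\xi^*>\xi>0$, so $\rho$ is log-concave. Convolution with Bernoulli laws preserves log-concavity, which gives $H_0H_2\le H_1^2$. By (4),

$$f_2-f_1\le(p_1-p_2)f_1f_2.$$

If $f_2\le0$, then (7) gives $f_1\ge0$, so $\dot L>0$. If $f_2>0$, the display forces $f_1>0$. Since $|\delta_2|<p_2$ and $p_1-p_2<q_2$,

$$\dot L=Mf_1-b|\delta_2|(f_2-f_1)\ge f_1(M-bp_2q_2f_2)=ap_1q_1f_1^2>0.$$

*Case $\delta_1<0<\delta_2$.* Here $0\le\xi^*<\xi$, so $\rho$ is log-convex. Cauchy–Schwarz gives $H_0H_2\ge H_1^2$, and (4) gives

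$$f_2\big(1-(p_1-p_2)f_1\big)\ge f_1.$$

If $f_1\le0$, then (7) gives $f_2\ge0$, so $\dot L>0$. If $f_1>0$, the bracket lies in $(0,1)$, because $1-p_1f_1=\mathbb E\rho(Y_{-1})>0$. Then $f_2>f_1$, and $\dot L=Mf_1+b\delta_2(f_2-f_1)>0$.

Both groups occur somewhere, so the sum over precincts is positive whenever $p_1>p_2$ or $\delta_1\delta_2\ge0$. One of these conditions holds at every interior point of the segment, and all such points are concordant. ∎

#### B.3.3. SPURIOUS MAXIMA AND SYMMETRY

For one precinct put $u_j=2p_j-1$, and let $P_0$ be the $\mathrm{Bin}(m,1/2)$ mass function. Expanding the product density of the votes gives

$$P(k)=P_0(k)\sum_{r=0}^me_r(u)\kappa_r(k),\qquad \kappa_r(Y)=\binom mr^{-1}\sum_{|J|=r}\prod_{j\in J}(2V_j-1).$$

Under $P_0$ the $\kappa_r$ are orthogonal, with squared norms $\binom mr^{-1}$. Each $e_r(u)$ is thus a linear function of $P$. Taylor expansion of the divergence gives, uniformly as $u,u^*\to0$,

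$$\mathrm{KL}(P^*\|P)=\frac{1+o(1)}2\sum_k\frac{(P^*(k)-P(k))^2}{P_0(k)}=\frac{1+o(1)}2\sum_{r=1}^m\frac{(e_r(u)-e_r(u^*))^2}{\binom mr}.\tag{8}$$

Let $\mathcal Z\subseteq\mathbb R^m$ be the space of logit vectors allowed by the design, and let $S_r(z)=\sum_jz_j^r$.

**Lemma 9** *Let $z^*\in\mathcal Z$. Suppose $z'$ is an isolated solution in $\mathcal Z$ of $S_r(z)=S_r(z^*)$, $1\le r\le R$, and is not a permutation of $z^*$. Then for all small $\epsilon>0$, the precinct with true logits $\epsilon z^*$ has a spurious maximum.*

**Proof** Take a closed ball $U\subset\mathcal Z$ about $z'$ that contains no other solution. It then contains no permutation of $z^*$.

The degree $R$ Taylor polynomial of $z\mapsto P_z(k)$ at zero is symmetric, so it is a polynomial in $S_1,\dots,S_R$. Therefore $\|P_{\epsilon z'}-P_{\epsilon z^*}\|=O(\epsilon^{R+1})$.

In the other direction, $S_r(\epsilon z)=\sum_j(2\operatorname{artanh}u_j)^r$ agrees up to $O(\epsilon^{R+1})$ with a symmetric polynomial in $u$, and hence with a polynomial in $P_{\epsilon z}$. Uniformly on $U$, for $r\le R$,

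$$\epsilon^r|S_r(z)-S_r(z^*)|\le C\|P_{\epsilon z}-P_{\epsilon z^*}\|+O(\epsilon^{R+1}).$$

By compactness and (8), the divergence is at least a positive multiple of $\epsilon^{2R}$ on the boundary of $\epsilon U$. At $\epsilon z'$ it is $O(\epsilon^{2R+2})$. Its minimum over $\epsilon U$ is thus interior, and it is positive because $U$ contains no permutation of $z^*$. ∎

**Proof of Theorem 2(ii)** With equal sizes, $L$ is invariant under permutations of $\beta$. Every $\beta$ has a concordant permutation, so part (i) shows that the design is benign.

Suppose instead that $a_g\ne a_{g'}$. Here $S_r=\sum_la_l\beta_l^r$. Choose $\beta^0$ with $\beta^0_g=\beta^0_{g'}=0$ and the other coordinates distinct and nonzero. By Vandermonde's determinant, the Jacobian of $(S_1,\dots,S_{d-1})$ at $\beta^0$ has rank $d-1$. Its kernel is spanned by $v=\mathbf e_g/a_g-\mathbf e_{g'}/a_{g'}$. The level set is therefore locally a smooth curve $\beta(t)=\beta^0+tv+O(t^2)$.

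Let $\phi$ be monic of degree $d$, with $\phi'$ vanishing at the $d-1$ distinct coordinates of $\beta^0$. These zeros are simple, so $\phi''(0)\ne0$. Along the curve, $S_d$ differs by a constant from

$$\sum_la_l\phi(\beta_l(t))=\text{const}+\tfrac12\phi''(0)\big(a_g^{-1}+a_{g'}^{-1}\big)t^2+O(t^3).$$

Hence there are arbitrarily small $t>0>t'$ at which all of $S_1,\dots,S_d$ agree. The coordinates of $\beta(t')$ are distinct, so it is an isolated solution, again by Vandermonde's determinant.

Of the two logit values near zero, the larger has multiplicity $a_g$ at $t$ and $a_{g'}$ at $t'$. The two logit vectors are therefore not permutations of each other, and Lemma 9 applies. ∎

**Proof of Lemma 4** Write $2p_g-1=\epsilon y_g$ and take $y^*=(-1,0,1)$. By (8), uniformly on compact sets,

$$2\epsilon^{-4}\big(L(\beta^*)-L(\beta)\big)=(1+o(1))\big(\epsilon^{-2}\psi_1(y)+\psi_2(y)+O(\epsilon^2)\big),$$

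where the polynomial $\psi_r\ge0$ collects the $r$th terms of the two precincts. The function $\psi_1$ vanishes exactly on the line $y^*+t(1,-1,1)$. On that line, $e_2=(S_1^2-S_2)/2$ gives

$$\psi_2=\frac{(3t^2-t)^2}{15}+\frac{(5t^2-t)^2}{45},\qquad \frac{d\psi_2}{dt}=\frac4{45}\,t(13t-2)(4t-1).$$

There is a strict local minimum with positive value at $t=1/4$, that is, at $y'=(-3/4,-1/4,5/4)$. This point has the same strict ordering as $y^*$.

Take a small ball about $y'$ on which the ordering is preserved and $\psi_2>0$. As $\epsilon\to0$, the lower limit of the boundary minimum of the rescaled loss is at least the smaller value of $\psi_2$ at the two boundary points on the line. This exceeds $\psi_2(y')$, the limit at the center. For small $\epsilon$ the loss thus has a positive interior minimum. ∎

**Proof of Theorem 5(i)** List the power sums on $\mathcal Z$ in the order $S_2,S_1,S_3,S_4,\dots$. The first $m$ have finite fibers, so their Jacobian has maximal rank $d$. Let $R\ge2$ be the least number such that the first $R$ attain rank $d$ somewhere. Write $\Phi$ for the first $R-1$ of them and $\Psi$ for the $R$th. Then $\Phi$ has maximal rank $d-1$, and its fibers are compact because it includes $S_2$.

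Let $\mathcal N$ be the union of the set where $\operatorname{rank}D\Phi\le d-2$ and of those subspaces $\{z\in\mathcal Z:\Pi z=z\}$, for permutations $\Pi$, that have dimension at most $d-2$. Partition this semialgebraic set into finitely many smooth manifolds [3, Ch. 9]. On each piece $\Phi$ has rank at most $d-2$, so $\dim\Phi(\mathcal N)\le d-2$.

Near a point of maximal rank, $\Phi$ is a submersion onto a manifold of dimension $d-1$. Almost every $\bar z$ there consequently satisfies all of the following:

1. $\Phi(\bar z)\notin\Phi(\mathcal N)$.
2. $(\Phi,\Psi)$ has rank $d$ at $\bar z$.
3. For every permutation $\Pi$, if $\Pi\bar z\in\mathcal Z$ then $\Pi\mathcal Z=\mathcal Z$.

Fix such a point. By 1 and the constant rank theorem, its component $\mathcal C$ of the fiber of $\Phi$ is an analytic circle. By 2, $\Psi$ is not constant on $\mathcal C$, so it takes each value there finitely often.

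Let $z^0$ maximize $\Psi$ on $\mathcal C$. There are points $y_\nu\ne y'_\nu$ approaching $z^0$ from opposite sides with $\Psi(y_\nu)=\Psi(y'_\nu)$. Since the design is benign, Lemma 9 gives $y'_\nu=\Pi y_\nu$, with one fixed permutation $\Pi$ along a subsequence.

By analyticity, $\Pi z\in\mathcal Z$ on all of $\mathcal C$. Then 3 gives $\Pi\mathcal Z=\mathcal Z$. Also $\Pi z^0=z^0$ and $z^0\notin\mathcal N$, so $\Pi$ fixes a subspace of $\mathcal Z$ of dimension at least $d-1$. It is orthogonal and moves $y_\nu$, so it acts on $\mathcal Z$ as a reflection. For the design matrix $X$ this says $\Pi X=XA^\top$ with $A$ a reflection, as required. ∎

**Proof of Theorem 5(ii)** Write the logits as $\alpha+\theta x_j$. Consider a point other than the truth with $\theta\theta^*\ge0$. Replacing $x$ by $-x$ if necessary, assume $\theta,\theta^*\ge0$. Sorting by decreasing $x_j$ sorts both probability vectors, and their difference has $s\le1$ sign changes. If $s=0$, all $f_j$ have one strict sign, so $\partial_\alpha L\ne0$.

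Suppose $s=1$ and $\theta>0$. For $x_j>x_{j'}$, apply Lemma 8 with $J=\{j,j'\}$. The affine function $t\mapsto\omega_0((1-t)D_0+tD_1)$ equals $\omega_0f_j$ at $t=p_{j'}$, and equals $\omega_0f_{j'}$ at $t=p_j>p_{j'}$. If $\omega_0f_j\le0\le\omega_0f_{j'}$, then $D$ would be zero or contrary. So $\omega_0f_j\le0$ implies $\omega_0f_{j'}<0$.

If every $\omega_0f_j$ is positive, then again $\partial_\alpha L\ne0$. Otherwise let $x^\circ$ be the largest $x_j$ with $\omega_0f_j\le0$. Then

$$\omega_0(\partial_\theta-x^\circ\partial_\alpha)L=\sum_jp_jq_j\,\omega_0f_j\,(x_j-x^\circ)>0,$$

so the point is not critical.

Finally suppose $\theta=0$ and the point is critical. All $f_j$ are equal, so they vanish. Theorem 2(i) for the unrestricted family shows that the common value of $c_{jj'}$ is negative. By (5), the direction $(x_j-\bar x)_j$ has positive curvature. This proves the first claim.

If $\{x_j\}$ is symmetric, then $\alpha+\theta x_j$ and $\alpha+\theta(2\bar x-x_j)$ define the same distribution. A spurious maximum could be reflected to one with the correct sign, so none exists. Conversely, if the design is benign, the permutation found in (i) fixes the constant vector and acts on $\mathcal Z$ as an orthogonal reflection. It must send $(x_j-\bar x)_j$ to its negative. ∎

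### B.4. Optimization

**Proof of Theorem 6** Let $n_g$ be the total number of voters in group $g$, and let $p^+$ be the EM update of $p$. The imputed probability of voter $j$ is $\tilde p_j=\mathbb E[\rho(Y)V_j]$. By (2), $\partial_{\beta_g}L=n_g(p_g^+-p_g)$. The EM ascent inequality and Pinsker's inequality give

$$L(\beta^+)-L(\beta)\ge\sum_gn_g\,\mathrm{KL}\big(\mathrm{Bern}(p_g^+)\,\|\,\mathrm{Bern}(p_g)\big)\ge2\|p^+-p\|^2.$$

Superlevel sets of $L$ are compact. Indeed, both unanimous outcomes have positive true probability in every precinct, so $L\to-\infty$ when any $|\beta_g|\to\infty$. Along the iterates we therefore have, for some $C>0$,

$$L(\beta^+)-L(\beta)\ge C\,\|\nabla L(\beta)\|\,\|\beta^+-\beta\|,$$

and $L(\beta^+)=L(\beta)$ implies $\beta^+=\beta$. For an analytic objective, a bounded sequence with these two properties converges [1, Theorem 3.2]. The limit is a fixed point of EM, and hence a critical point.

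For two voters in the same precinct, conditioning on their votes gives

$$\tilde p_j-\tilde p_{j'}=(p_j-p_{j'})H_1,\qquad H_1>0.\tag{9}$$

(i) With a common composition, $p_g^+=\tilde p_j$ for $j$ in group $g$. So (9) shows that EM preserves a strict ordering, and the limit is concordant.

If the limit is not $\beta^*$, Theorem 2(i) and (5) give two groups tied there with $c_{jj'}<0$. By (3), $H_1=1-p_jq_jc_{jj'}>1$ at the limit. Then (9) shows that the nonzero gap between these groups eventually grows at every step. It cannot converge to zero, a contradiction.

With equal group sizes, we may first permute $\beta^*$ to make the start concordant. This does not change the EM map.

(ii) Label the groups so that $p_1\ge p_2$ and $p_1^*\ge p_2^*$. Let $\zeta_i$ be the share of group 1 in precinct $i$. By (2), the imputed probabilities in that precinct average to

$$\bar p_i=p_2^*+\zeta_i(p_1^*-p_2^*).$$

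By (9), they are at least $\bar p_i$ in group 1 and at most $\bar p_i$ in group 2. Let $\bar\zeta$ and $\operatorname{Var}(\zeta)>0$ be the mean and variance of the shares, weighted by $m_i$. Then

$$p_1^+-p_2^+\ge\frac{\sum_im_i\zeta_i\bar p_i}{\sum_im_i\zeta_i}-\frac{\sum_im_i(1-\zeta_i)\bar p_i}{\sum_im_i(1-\zeta_i)}=\frac{\operatorname{Var}(\zeta)}{\bar\zeta(1-\bar\zeta)}\,(p_1^*-p_2^*).$$

All iterates, and their limit, are therefore concordant. If the limit has $p_1\ne p_2$, it equals $p^*$ by Theorem 3. If it has $p_1=p_2$, the display forces $p_1^*=p_2^*$. Every imputed probability then equals this common value, so the fixed point is again $p^*$. ∎
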